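# Spurious modes of the excess mass density estimator in one and higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the modes of the density estimator obtained by integrating the indicators of empirical excess mass sets over all levels. The sets are balls or ellipsoids in $\mathbf R^d$, so that the model contains only unimodal densities. The underlying density is assumed either to be uniform on a convex body or to fall off like a power $\alpha$ from a single, well separated maximum. For balls, the largest number of pairwise disjoint excess mass sets is asymptotic in probability to $\kappa(\log n)^{3/2}$, with an explicit constant $\kappa$. For $d=1$ this is exactly the number of modes, and for $d\ge2$ it is a lower bound. For ellipsoids and $d\ge 2$ we obtain lower bounds for the number of modes of the larger order $(\log n)^{1+d/2}$, and of order $(\log n)^{3d/2}$ in the uniform case.

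## 1. Introduction

We study the shape of a density estimator which was designed for assumptions about shape. Suppose that the contour clusters $\{f\ge\lambda\}$ of a density $f$ belong to a class $\mathbb C$. Polonik [14] estimates each of them by a set $\Gamma_{n,\mathbb C}(\lambda)\in\mathbb C$ of maximal empirical excess mass, and then integrates the indicators of these sets over $\lambda$. The resulting estimator $f_{n,\mathbb C}$ is also called the silhouette. For intervals it goes back to Müller and Sawitzki [11], and excess mass ellipsoids were studied by Nolan [12].

For $\mathbb C=\{[0,x]:x\ge0\}$ the estimated sets are nested and $f_{n,\mathbb C}$ is the Grenander estimator. More generally, under order restrictions it is the maximum likelihood estimator [15]. For intervals, balls and ellipsoids the sets need not be nested, so that $f_{n,\mathbb C}$ can leave the model. This is pointed out in [14], where it is also shown that under the model $f_{n,\mathbb C}$ converges to $f$ in $L_1$. Such convergence says nothing about the qualitative property that one set out to impose. We therefore ask: *how many modes does the estimator built for unimodal densities have?*

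The number tends to infinity. For a normal sample on the line and the class of intervals it is
$$\Big(\frac{8}{15\sqrt{2\pi}}+o_P(1)\Big)(\log n)^{3/2}.$$
The reason is that at levels slightly above $\max f$ the excess mass set keeps jumping from one chance concentration of observations to another. We count the places which it visits, for balls in any dimension. Ellipsoids show a second effect. They become almost flat and cross one another, and the crossings create modes. The exponent in our lower bound then grows with the dimension.

We know of no earlier quantitative result on this failure of nestedness. The closest results for shape restricted estimators count the steps of the Grenander estimator or the vertices of concave majorants (Sparre Andersen [18], Groeneboom [6]), where all sets are nested. Standardized sums over intervals and cubes were studied by Siegmund and Venkatraman [17], Chan and Lai [4] and Kabluchko [8]. Their results concern the maximum, whereas we need the competition between near-maximal sets at all scales. We use the idea of Poisson clumping (Aldous [1]). The limiting Poisson process is the one which describes the boundary of a Gaussian polygon (Rényi and Sulanke [16], Calka and Yukich [3]).

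Section 2 relates the modes to the intersection pattern of the excess mass sets. The asymptotic results are in Section 3. Section 4 contains remarks, and all proofs are collected in Section 5.

## 2. The density estimator and its modes

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$, density $f$ and empirical distribution $F_n$. Let $\mathbb C$ be the class $\mathbf B^d$ of closed balls or the class $\mathbf E^d$ of closed ellipsoids, including degenerate ones and $\emptyset$. We write $|B|$ for Lebesgue measure and put
$$H_{n,\lambda}(B)=F_n(B)-\lambda|B|,\qquad E_n(\lambda)=\max_{B\in\mathbb C}H_{n,\lambda}(B).$$
The function $E_n$ is convex and piecewise linear. Let $\lambda_1<\dots<\lambda_{k_n}$ be its break points and let $\lambda_0=0$. For $j<k_n$ choose a set $C_j\in\mathbb C$ which maximizes $H_{n,\lambda}$ for all $\lambda\in[\lambda_j,\lambda_{j+1}]$. We call the $C_j$ the *slices*. They have positive volume, and $|C_j|$ and $F_n(C_j)$ decrease strictly in $j$. The estimator is
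$$f_{n,\mathbb C}=\sum_{j<k_n}(\lambda_{j+1}-\lambda_j)1_{C_j}.\tag{2.1}$$
One might hope to remove spurious modes by ignoring small slices. For $0\le\tau<1$ we therefore let $f^\tau_{n,\mathbb C}$ be the sum (2.1) restricted to the slices which contain at least $n^\tau$ observations. These slices are called *retained*. Note that $f^0_{n,\mathbb C}=f_{n,\mathbb C}$.

**Definition:** *A mode of a step function $h\ge0$ is a connected component of a set $\{h\ge c\}$, $c>0$, on which $h$ is constant. Let $M_n(\tau)$ be the number of modes of $f^\tau_{n,\mathbb C}$, and let $J_n(\tau)$ be the largest number of pairwise disjoint retained slices.*

**Proposition 2.1:**

(a) *$M_n(\tau)$ is the number of maximal families of retained slices having a common point. In particular $M_n(\tau)\ge J_n(\tau)$.*

(b) *If $d=1$, any two slices are nested or disjoint, and $M_n(\tau)=J_n(\tau)$.*

## 3. Asymptotic results

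We assume that $f$ is either peaked or uniform:

**(P)** $\sup_{|x|\ge r}f(x)<f(0)<\infty$ for every $r>0$, and $f(0)-f(x)\sim\psi(x)$ as $x\to0$. Here $\psi$ is continuous, positive off the origin and positively homogeneous of degree $\alpha>0$.

**(U)** $f$ is the uniform density on a convex body $S$.

The contour clusters of $f$ may belong to $\mathbb C$, but this is not required. Put $\tau_0=2\alpha/(2\alpha+d)$ under (P) and $\tau_0=1$ under (U), and let
$$\kappa(\tau)=\frac{2\tau_0}{3\sqrt{2\pi}}\Big(1-\frac{\tau}{\tau_0}\Big)^{3/2},\qquad 0\le\tau<\tau_0.$$

**Theorem 3.1 (Balls):** *Let $\mathbb C=\mathbf B^d$, $d\ge1$. Suppose that (P) or (U) holds and that $0\le\tau<\tau_0$. Then*
$$J_n(\tau)/(\log n)^{3/2}\to\kappa(\tau)\quad\text{in probability}.$$
*Hence $M_n(\tau)\ge(\kappa(\tau)+o_P(1))(\log n)^{3/2}$, with equality if $d=1$.*

**Examples:** A normal density has $\alpha=2$, so that $\tau_0=4/(4+d)$ and $\kappa(0)=8/\big(3(4+d)\sqrt{2\pi}\big)$. Under (U) we have $\kappa(0)=2/(3\sqrt{2\pi})$ for every $d$ and every $S$.

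**Theorem 3.2 (Ellipsoids):** *Let $\mathbb C=\mathbf E^d$, $d\ge2$. Suppose that (P) holds and that $0\le\tau<\tau_0$. Then there is a $c>0$ such that*
$$P\big(M_n(\tau)\ge c(\log n)^{1+d/2}\big)\to1.$$

**Ellipsoids and a uniform distribution:** Under (P) flat slices of very different volumes have very different diameters, and they rarely meet. Under (U) their diameters are typically comparable with that of $S$, which gives many more crossings.

**Theorem 3.3:** *Let $\mathbb C=\mathbf E^d$, $d\ge2$. Suppose that (U) holds and that $0\le\tau<1$. There is a constant $\chi(S)>0$ such that*
$$M_n(\tau)\ge\Big(\frac{\chi(S)}{d!}\big(\sqrt d\,\kappa(\tau)\big)^d+o_P(1)\Big)(\log n)^{3d/2}.$$
*For $d=2$, $\chi(S)$ is the probability that two segments with independent uniform endpoints in $S$ cross.*

For $d=2$ this is one third of the probability that four uniform points are in convex position. If $S$ is an ellipse, the classical solution of Sylvester's four point problem gives
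$$M_n(0)\ge\Big(\frac{2}{27\pi}\Big(1-\frac{35}{12\pi^2}\Big)+o_P(1)\Big)(\log n)^3 .$$

The restriction $\tau<\tau_0$ gives the correct threshold:

**Proposition 3.4:** *Let $f$ satisfy (P) and be a nonincreasing function of $|x|$. Let $\mathbb C=\mathbf B^d$ or $\mathbf E^d$ and $\tau_0<\tau<1$. Then $P(M_n(\tau)=1)\to1$ and $\|f_{n,\mathbb C}-f^\tau_{n,\mathbb C}\|_1\le n^{\tau-1}$.*

## 4. Concluding Remarks

◆ *Size of the responsible slices:* The modes are not caused by a few nearly coincident observations. For a standard normal sample their number still tends to infinity after all slices with fewer than $n^\tau$ observations are removed, as long as $\tau<4/(4+d)$. For larger $\tau<1$ a single mode remains with probability tending to one.

◆ *Richness of $\mathbb C$:* A bounded region contains about $v^{-1}$ essentially different balls of volume $v$, but about $v^{-d}$ such ellipsoids, most of them flat. This is the source of the factor $\sqrt d$ in Theorem 3.3 and of the crossings.

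◆ *What is not proved:* For $d\ge2$ we determine $J_n(\tau)$ for balls, but for $\tau<\tau_0$ we only bound $M_n(\tau)$ from below. Matching upper bounds would require control of the intersections of almost identical slices with the other slices.

## 5. Proofs

**Proof of Proposition 2.1:** Put $h=f^\tau_{n,\mathbb C}$.

(a) Let $K$ be the intersection of a maximal family. It is compact and convex, and it has a neighbourhood which meets no other retained slice. Thus $h$ is constant on $K$ and smaller on the rest of this neighbourhood, so that $K$ is a mode.

Conversely, let $x$ belong to a mode, and let $K$ be the intersection of the retained slices containing $x$. Then $K$ is connected and $h\ge h(x)$ on $K$, so $K$ lies in the mode. Hence $h$ is constant on $K$ and the family is maximal. By the first part the mode equals $K$. Finally, disjoint slices belong to different maximal families.

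(b) Let the slices $B,B'$ intersect and be maximizers at levels $\lambda<\lambda'$. Comparing $B$ with $B\cup B'$, and $B'$ with $B\cap B'$, gives
$$\lambda'|B'\setminus B|\le F_n(B'\setminus B)\le\lambda|B'\setminus B|.$$
Hence $B'\subset B$. The maximal families therefore correspond to the minimal retained slices, and these are pairwise disjoint. □

**Notation and auxiliary results:** The lemmas and the proposition stated here are proved at the end of the section.

After a dilation we may assume $\sup f=1$. Under (U) let $0$ be an interior point of $S$. Put $N=nF_n$ and $g=1-f$. Let $\bar g(B)$ be the mean of $g$ over $B$, let $\operatorname{rad}B=\max_{x\in B}|x|$, and let $\mathbb B$ be the unit ball. Constants $c,C>0$ do not depend on $n$.

A bound holds *with overwhelming probability* (w.o.p.) if for every $q$ its constants can be chosen so that it fails with probability at most $n^{-q}$ for large $n$. By the relative Vapnik–Chervonenkis inequalities ([2], Theorem 5.1), w.o.p.
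$$|N(E)-nF(E)|\le C\big(\sqrt{nF(E)\log n}+\log n\big)\tag{5.1}$$
for all Boolean combinations $E$ of a bounded number of ellipsoids. The same holds for smaller samples and for Poisson processes of total mean $O(n)$, with $nF$ replaced by the mean measure.

For nondegenerate $B\in\mathbb C$ write $k=n|B|$, $u=\log k$ and
$$Z_n(B)=\frac{N(B)-nF(B)}{\sqrt k},\qquad\gamma(B)=\sqrt k\,\bar g(B),\qquad Y(B)=\frac{N(B)-k}{\sqrt k}=Z_n(B)-\gamma(B).$$
Let $Z(B)=W(B)/\sqrt{|B|}$, where $W$ is white noise. Its covariance is $\rho(B,B')=|B\cap B'|/\sqrt{|B||B'|}$.

Let $r*B$ be the dilate of $B$ by the factor $r$ about its own centre, and put
$$\Delta(B,B')=\inf\{r\ge0:B'\subset e^r*B,\ B\subset e^r*B'\},\qquad U_r(B)=\{B'\in\mathbb C:\Delta(B,B')\le r\}.$$
Both $\Delta$ and the law of $Z$ are invariant under the similarities (for balls) or the affine maps (for ellipsoids). Let $\mu$ be the invariant measure on $\mathbb C$, and write $\mu=\int\mu_v\,dv/v$ with $\mu_v$ carried by the sets of volume $v$. Put $D=1$ for balls and $D=d$ for ellipsoids.

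**Lemma 5.1:** (a) *$\Delta$ is a metric. We have $\mu(U_r)\sim cr^{\dim\mathbb C}$ as $r\to0$, and*
$$\mu(U_r)\le Ce^{Cr},\qquad c\min(\Delta,1)\le1-\rho\le C\Delta,\qquad\rho\le Ce^{-c\Delta}.$$
(b) *$\mu_v$ is the product of Lebesgue measure for the centre and a measure for the shape, and $\mu_v\{\operatorname{rad}\le r\}\le C(r^d/v)^D$. As $v\to0$, $v^D\mu_v$ converges vaguely to a measure $\mu_0$. For balls $\mu_0$ is Lebesgue measure on points. For ellipsoids it is carried by the $(d-1)$-dimensional ellipsoids and has an a.e. positive density in their centre, orientation and axes. For $d=2$ it is a multiple of Lebesgue measure on the pair of endpoints.*

For a possibly degenerate set $K=x_0+A\mathbb B$ let $\bar\psi(K)$ be the mean of $\psi(x_0+Ax)$ over $x\in\mathbb B$ under (P). Under (U) let $\bar\psi(K)=0$ if $K\subset S$ and $\bar\psi(K)=\infty$ otherwise. Let $\nu$ be the probability measure proportional to $e^{-\bar\psi}\mu_0$. Further put
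$$\ell=(\log n)^{2/5},\qquad m=(\log\log n)^2,\qquad I_j=[j\ell,\ \tau_0\log n-j\ell],\qquad L(u)=D(\log n-u/\tau_0).$$
Let $w(u)=(2L(u)e^u)^{-1/(2\alpha)}$ under (P) and $w(u)=1$ under (U). On $I_1$ the function $w$ is nonincreasing, $L\ge\ell$, and
$$(nw^de^{-u})^D=e^{L}L^{O(1)}.\tag{5.2}$$

An ellipsoid with half of its volume in $r\mathbb B$ lies in $Cr\mathbb B$. By Markov's inequality, if $\bar g(B)$ is small enough, then
$$(\operatorname{rad}B)^\alpha\le C\bar g(B)\ \text{ under (P)},\qquad\operatorname{rad}B\le C\ \text{ under (U)}.\tag{5.3}$$
Call $B$ *relevant* if $u\in I_1$ and $\operatorname{rad}B$ is at most $w(u)(\log n)^{2/\alpha}$ under (P), or at most a large constant under (U). If (5.1) holds and $k\ge\log n$, then $Y\ge0$ implies $\gamma\le C\sqrt{\log n}$. So by (5.3) every set with $u\in I_1$ within distance 1 of a set with $Y\ge0$ is relevant. By (5.2), Lemma 5.1 and a volume argument, for fixed $q\ge0$,
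$$\text{the relevant sets with }u\in[j,j+1]\text{ have a }(\log n)^{-q}\text{-net of size at most }e^{L(j)}(\log n)^{C}.\tag{5.4}$$

Call $B,B'$ *far* if $\Delta(B,B')\ge m$. Call $B$ *high* if $u\in I_1$ and $Y(B)\ge\sqrt{2(L(u)-2m)}$.

**Lemma 5.2:** *Fix $r$, and let $B_1,\dots,B_r$ be mutually far with $u(B_i)\in I_1$. The sample can be coupled with independent copies $Z^{(1)},\dots,Z^{(r)}$ of $Z$ so that w.o.p., with constants independent of the $B_i$,*
$$\big|Y^+-(Z^{(i)}-\gamma)^+\big|\le(\log n)^{-2}\quad\text{on }U_1(B_i),\quad i\le r.$$

Since $1-\rho\le C\Delta$, Theorem 8.1 of [13] gives
$$P\big(\sup\nolimits_{U_1}Z>z\big)\le Cz^Ce^{-z^2/2},\qquad z\ge1.\tag{5.5}$$
For sets as in Lemma 5.2 it follows that
$$P\big(\text{every }U_1(B_i)\text{ contains a high set}\big)\le\exp\Big(-\sum_iL(u(B_i))+O(m)\Big).\tag{5.6}$$

**Lemma 5.3:** (a) *With probability tending to one, $Y(B)\le\sqrt{2(L(u)+m)}$ for all $B$ with $u\in I_1$.*

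(b) *Outside an event of probability $\exp(-c\ell^{1/4})$, any two high sets with $\Delta(B,B')\le2m$ satisfy $\Delta(B,B')\le L(u(B))^{-3/4}$.*

Let $G$ be the event on which (5.1) and the conclusion of (b) hold. On $G$ the high sets split into *clumps* of diameter $O(L^{-3/4})$ at mutual distances greater than $2m$. Represent each clump by a member with largest $Y$, and call a clump *active* if it contains a slice. Off $G$ we declare that there are no clumps.

Cover $I_2$ by consecutive *windows* $[u_i,u_{i+1})$ with $u_{i+1}=u_i+\sqrt{2/L(u_i)}$. The number of windows to the right of $\tau\log n$ is
$$W_n\sim\int_{\tau\log n}^{\tau_0\log n}\sqrt{L(u)/2}\,du=\sqrt{\pi D}\,\kappa(\tau)(\log n)^{3/2}.\tag{5.7}$$
Consider the active clumps whose representative $B$ has $u(B)$ in window $i$. Let $A_i$ be their number, and let $\mathcal A_i$ be the point process of the rescaled sets $B/w(u_i)$.

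**Proposition 5.4:** *Take a fixed number of windows, depending arbitrarily on $n$, whose left endpoints are at least 1 apart. The corresponding $\mathcal A_i$ converge jointly in distribution to independent copies of $\sum_{j\le A_\infty}\delta_{K_j}$. Here the $K_j$ are i.i.d. with law $\nu$ and independent of $A_\infty$, and $EA_\infty=1/\sqrt\pi$.*

Since the windows are arbitrary, this convergence is uniform in their choice. For balls we need two more facts.

**Lemma 5.5:** *Let $\mathbb C=\mathbf B^d$. There are events $G'\subset G$ with $P(G')\to1$ on which all slices with $u\in I_3$ are high and members of different clumps are disjoint. Moreover $\max_iE[A_i^{3/2};G']\le C$.*

**Lemma 5.6:** *Let $\mathbb C=\mathbf B^d$. The largest number of pairwise disjoint slices with $u\notin I_3$ is $O_P(\ell\log n)$.*

**Proof of Theorem 3.1:** Let sums run over the windows to the right of $\tau\log n$. All but a vanishing fraction of pairs of windows are at least 1 apart. By Proposition 5.4 and Chebyshev's inequality, for fixed $R$,
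$$W_n^{-1}\sum_i\min(A_i,R)\to E\min(A_\infty,R)\quad\text{in probability}.$$
The moment bound of Lemma 5.5 allows us to let $R\to\infty$. Thus $\sum_iA_i=(\pi^{-1/2}+o_P(1))W_n$.

On $G'$ two high slices are disjoint if and only if they lie in different clumps. A high set has $N(B)=k(1+o(1/\log n))$. Hence retaining a high slice is equivalent to $u\ge\tau\log n$, except in a bounded number of windows. Lemmas 5.5 and 5.6 now give
$$J_n(\tau)=\sum_iA_i+O_P\big((\log n)^{7/5}\big).$$
The theorem follows from (5.7) and Proposition 2.1. □

**Proof of Theorem 3.2 and Theorem 3.3:** We use only windows to the right of $\tau\log n+1$. Under (U) call a set of $d$ windows *admissible* if their left endpoints are at least 1 apart. There are $(1+o(1))W_n^d/d!$ such sets. Under (P) call it admissible if, for some integer $j$, the $i$-th left endpoint lies in $[j+2i,j+2i+1)$ for $i=1,\dots,d$. The number of these sets is of exact order $(\log n)^{1+d/2}$.

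Choose one slice from each active clump. The *equator* of an ellipsoid is its central section orthogonal to the shortest axis. Say that $d$ chosen slices, one from each window of an admissible set, form a *crossing* if

- the relative interiors of their equators have a common point, and
- the determinant of the unit normals of the equators has modulus at least $1/\log n$.

Let $\chi$ be the probability that the relative interiors of $d$ independent sets with law $\nu$ have a common point. By Lemma 5.1(b), $\chi>0$, the boundary of this event is a null set, and the normals are a.s. linearly independent. Under (U) with $d=2$, $\chi$ is the probability described in Theorem 3.3.

For all but a vanishing fraction of pairs of admissible sets, the $2d$ windows are at least 1 apart. Truncate the number of crossings belonging to each admissible set at $R$, apply Proposition 5.4 and Chebyshev's inequality, and let $R\to\infty$. This shows that the number of crossings is at least
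$$\big(\chi\pi^{-d/2}+o_P(1)\big)\cdot\#\{\text{admissible sets}\}.$$
By (5.7) and Proposition 2.1(a) it remains to show that, with probability tending to one, no point belongs to all slices of two different crossings.

Suppose there is such a point. Call a crossing which contains the largest slice involved the first one. The second contains a slice $B'$ which is not in the first. Put $w'=w(u(B'))$. All slices of the first crossing have $w(u)\le Cw'$. By (5.2), the shortest axis of a relevant ellipsoid is at most $C|B|^{1/d}\le w(u)e^{-c\ell}$. By the determinant condition, the 9-fold dilates of the slices of the first crossing therefore intersect in a set of diameter at most $w'e^{-c\ell}$, with a smaller $c$.

Replace the $d$ slices and $B'$ by nearest points $B_1,\dots,B_d$ and $B_0$ of a fixed maximal 1-separated family of relevant sets. These points are mutually far. Each slice lies in the corresponding $3*B_i$, which in turn lies in the 9-fold dilate of the slice. So $\bigcap_{i\ge1}3*B_i$ has diameter at most $w'e^{-c\ell}$ and meets $3*B_0$.

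Given $B_1,\dots,B_d$ and the shape of a set in $U_{1/2}(B_0)$, this confines the centre of that set to a slab of width $Cw'e^{-c\ell}$. By Lemma 5.1(b) there are at most $e^{L(j)-c\ell+O(m)}$ choices of $B_0$ with $u\in[j,j+1]$. By (5.4) and (5.6) the probability of any such configuration is at most $e^{-c\ell+O(m)}\to0$. □

**Proof of Proposition 3.4:** Let $Q(v)$ be the $F$-measure of the centred ball of volume $v$. Since $Q$ is concave, $Q(v)-Q(2v)/2$ is nondecreasing. By (P) it is therefore at least $c\min(v,1)^{1+\alpha/d}$.

On (5.1) a retained slice $B$ has $v=|B|\ge n^{\tau-1}/2$. If $0\notin B$, then $B$ lies in a halfspace through $0$, so that $F(B)\le Q(2v)/2$. But $B$ contains at least as many observations as the centred ball of volume $v$. Hence (5.1) gives
$$c\min(v,1)^{1+\alpha/d}\le C\sqrt{\min(v,1)\log n/n},$$
which is false for $\tau>\tau_0$ and large $n$. So all retained slices contain $0$, and $M_n(\tau)=1$.

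If $C_j$ is the first omitted slice, the omitted mass is $E_n(\lambda_j)-E_n(\lambda_{k_n})\le F_n(C_j)<n^{\tau-1}$. □

### Proofs of the auxiliary results

**Proof of Lemma 5.1:** (a) By central symmetry, $B'\subset e^r*B$ implies $e^s*B'\subset e^{r+s}*B$ for $s\ge0$. This gives the triangle inequality.

By invariance take $B=\mathbb B$ and $B'=x+A\mathbb B$, where $A$ is positive definite with eigenvalues $a_1\ge\dots\ge a_d$. Near $(x,A)=(0,I)$, the distance $\Delta$ and the volume of the symmetric difference are, to first order, the supremum norm and the $L_1$-norm of $\theta\mapsto x\cdot\theta+\theta^T(A-I)\theta$ on the unit sphere. These are equivalent norms in $(x,A-I)$, which proves the local assertions.

On $U_r(\mathbb B)$ we have $|x|\le e^r$ and $e^{-r}\le a_i\le e^r$, so the formulas below give $\mu(U_r)\le Ce^{Cr}$. If $\rho>0$, then $|B'|\le C\rho^{-2}$ and $|B\cap B'|\ge c\rho^2$. Hence $a_d\ge c\rho^2$, $a_1\le C\rho^{-2d}$ and $|x|\le1+a_1$, so that $\Delta\le C+C\log(1/\rho)$. Compactness gives the remaining bounds.

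(b) For balls $\mu=dx\,dv/v^2$. For ellipsoids, with $dO$ the Haar measure for the orientation, $\mu$ is proportional to
$$\frac{dx}{a_1\cdots a_d}\,dO\prod_{i<j}\Big(\frac{a_i}{a_j}-\frac{a_j}{a_i}\Big)\prod_i\frac{da_i}{a_i}.$$
Substitute $a_d=v/(|\mathbb B|a_1\cdots a_{d-1})$. As $v\downarrow0$ the density of $v^d\mu_v$ increases to a multiple of
$$(a_1\cdots a_{d-1})^d\prod_{i<j<d}\Big(\frac{a_i}{a_j}-\frac{a_j}{a_i}\Big)\,dx\,dO\prod_{i<d}\frac{da_i}{a_i}.$$
This measure is finite on bounded sets, and scaling gives the bound on $\mu_v$. For $d=2$ it is $a_1\,da_1\,dO\,dx$, which is Lebesgue measure on the endpoints up to a constant. □

**Proof of Lemma 5.2:** If $\gamma(B)>\log n$, both positive parts vanish w.o.p. So consider the sets $B\in U_1(B_i)$ with $\gamma(B)\le\log n$. They lie in $3*B_i$. We modify the sample in four steps, using (5.1) to bound the errors.

1. Add or delete $O(\sqrt{n\log n})$ observations to obtain a Poisson process of intensity $nf$. This changes $N(B)$ by $O(k\sqrt{\log n/n}+\log n)$, and $k/n\le Ce^{-\ell}$.

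2. Add an independent Poisson process of intensity $ng$ on $\bigcup_i3*B_i$. It contributes $\sqrt k\,\gamma(B)+O(k^{1/4}\log n)$ points to $B$. The intensity is now constant.

3. Order the $B_i$ by decreasing volume. For the $i$-th field, resample the points in $(3*B_i)\cap\bigcup_{j>i}3*B_j$ independently. By Lemma 5.1(a) this region has volume at most $Ce^{-cm}|B_i|$. Counts change by $O(\sqrt{ke^{-cm}\log n}+\log n)$, and the $r$ fields are now independent.

4. Take a $(\log n)^{-6}$-net of $U_1(B_i)$. Its $(\log n)^{O(1)}$ members are defined by quadratic inequalities, so they generate $(\log n)^{O(1)}$ atoms. By [9], a Poisson variable of mean $O(n)$ can be coupled with a normal variable of the same mean and variance so that w.o.p. they differ by $O(\log n)$. Do this independently for the atoms, and extend the centred and rescaled normal variables to a white noise. On the net the error in the counts is $(\log n)^{O(1)}$. Within distance $(\log n)^{-6}$ of a net point both standardized fields vary w.o.p. by $O((\log n)^{-5/2})$, by (5.1) and Gaussian concentration.

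Since $k\ge ce^\ell$, every error is $o((\log n)^{-2})$ after standardization. □

**Proof of Lemma 5.3:** Use the nets (5.4) with $q=6$. On (5.1), passing to the nearest net point changes $Z_n$ by at most $(\log n)^{-2}$. Also $Y\le Z_n$.

The variable $Z_n(B)$ is a sum of independent centred terms bounded by $e^{-\ell/2}$, and its variance is at most 1. By Bernstein's inequality, each net point gives rise to a violation of (a) with probability at most $Ce^{-L-m}$. Summing proves (a).

If (b) fails, there is a pair of net points with $L^{-3/4}/2\le\Delta\le3m$ and $Z_n(B)+Z_n(B')\ge2\sqrt{2(L-Cm)}$. This sum has variance at most $2+2\rho\le4-cL^{-3/4}$. By Bernstein's inequality the probability is at most $\exp(-L-cL^{1/4}+O(m))$. There are $e^{L+O(m)}$ such pairs for each unit interval of $u$, and $m=o(\ell^{1/4})$. □

**Proof of Proposition 5.4:** Consider a window with left endpoint $u_0$. Write $L=L(u_0)$, $w=w(u_0)$ and $\varepsilon=L^{-2/3}$.

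*Step 1: the Gaussian tail.* Put $p(z)=P(\sup_{U_\varepsilon}Z>z)$, and let $\Phi$ be the standard normal distribution function. By Ehrhard's inequality [5], $\zeta(z)=\Phi^{-1}(1-p(z))$ is concave. For large $z$ we have $z-1\le\zeta(z)\le z$, by (5.5) and $p\ge1-\Phi$. Hence $\zeta'(z)=1+O(1/z)$, and uniformly in $\varepsilon\le1$,
$$-(\log p)'(z)=z+O(1).\tag{5.8}$$
Define $b$ by
$$\sqrt{2/L}\;(nw^de^{-u_0})^D\,p(\sqrt{2b})\int e^{-\bar\psi}d\mu_0=\mu(U_\varepsilon).$$
Then $b=L+O(\log L)$. We give a set $B$ the coordinates
$$\xi=(u-u_0)\sqrt{L/2},\qquad\eta=\tfrac12Y^+(B)^2-b,\qquad K=B/w.$$

*Step 2: first moments.* Restrict $\mu/\mu(U_\varepsilon)$ to the relevant sets with $|\xi|\le m$. Let $\mathcal M$ be its image under
$$B\mapsto\big(\xi(B),\ \sup\nolimits_{U_\varepsilon(B)}\eta,\ K(B)\big).$$
Let $\gamma_-$ and $\gamma_+$ be the infimum and supremum of $\gamma$ on $U_\varepsilon(B)$. By Lemma 5.2, up to an error $n^{-q}$, the probability that $\sup_{U_\varepsilon(B)}\eta>x$ lies between the two numbers
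$$p\big(\sqrt{2(b+x)}+\gamma_\pm\pm(\log n)^{-2}\big).\tag{5.9}$$
The error is negligible because $\mathcal M$ has total mass at most $n^C$.

For $\mu_0$-almost every $K$, the convergence $B/w\to K$ implies $\sqrt{2b}\,\gamma_\pm\to\bar\psi(K)$. Under (P) this follows from the definition of $w$. Under (U) it holds unless $K\subset S$ touches $\partial S$. By (5.8), the ratio of (5.9) to $p(\sqrt{2b})$ then tends to $e^{-x-\bar\psi(K)}$. Under (P), by (5.3), it is dominated by $C\exp(-x+|x|/2-c(\operatorname{rad}K)^\alpha)$. Under (U) it is dominated by $Ce^{-x+|x|/2}$, and $\operatorname{rad}K$ is bounded.

By Lemma 5.1(b), the dilation invariance of $\mu$ and the choice of $b$,
$$E\mathcal M\big(T\times(x,\infty)\times\mathcal K\big)\to|T|\,e^{-x}\nu(\mathcal K)\tag{5.10}$$
for bounded intervals $T$ and $\nu$-continuity sets $\mathcal K$. When $\mathcal K$ is the whole space we omit it. The same estimates give, for unit intervals $T\subset[-m,m]$ and $|x|\le3m$,
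$$ce^{-x-|x|/2}\le E\mathcal M\big(T\times(x,\infty)\big)\le Ce^{-x+|x|/2}.\tag{5.11}$$

*Step 3: Poisson limit of the clumps.* Take $r$ sets as in (5.10), each attached to one of the given windows. Let $\mathcal M^{(r)}$ be the product of their $\mathcal M$-measures, with the $r$-fold integral restricted to mutually far tuples. By Lemma 5.2 the expected integrand lies between products of the numbers (5.9), up to $n^{-q}$. The omitted tuples contribute at most $e^{-\ell+O(m)}$ to the integrals of these products, since $\mu(U_m)\le e^{O(m)}$. Hence $E\mathcal M^{(r)}$ tends to the product of the limits (5.10).

The complement of $G$ does not contribute to this limit. Indeed, every tuple has a maximal mutually far subfamily, and its other members lie within distance $m$ of this subfamily. So the $2r$-th moments of the $\mathcal M$-measures are $e^{O(m)}$. By the Cauchy–Schwarz inequality and Lemma 5.3(b), $E[\mathcal M^{(r)};G^c]\to0$.

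On $G$, a clump whose representative has $\eta>x$ contributes to the mass of $\mathcal M$ above $x$ an amount between 1 and
$$\mu(U_{\varepsilon+CL^{-3/4}})/\mu(U_\varepsilon)=1+o(1).$$
For bounded $K$ this mass lies within $o(1)$ of the coordinates $(\xi,K)$ of the representative. There is no other mass above $x$. Two contributing sets are far exactly when they come from different clumps.

By slightly enlarging and shrinking $T$ and $\mathcal K$, we see that the mixed factorial moments of the clump counts have the same limits as $E\mathcal M^{(r)}$. Therefore the processes of the coordinates $(\xi,\eta,K)$ of the representatives converge to independent Poisson processes with intensity
$$d\xi\;e^{-\eta}d\eta\;\nu(dK).\tag{5.12}$$

*Step 4: the active clumps.* Parametrize the level by $\lambda=1+t$ with $2te^{u_0/2}=\sqrt{2b}-s$, where $|s|\le R$ and $R$ is fixed. Put $y=2t\sqrt k=(\sqrt{2b}-s)e^{(u-u_0)/2}$. Maximizing $H_{n,\lambda}$ is the same as maximizing
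$$\sigma_s(B)=2tnH_{n,\lambda}(B)-b=yY-\tfrac12y^2-b.$$
For $Y\ge0$ this equals $\eta-(Y-y)^2/2$. Hence, uniformly for $|\xi|,|\eta|\le3m$,
$$\sigma_s(B)=\eta-\tfrac12(\xi-s)^2+o(1).\tag{5.13}$$
By Step 3 the maximum of $\sigma_s$ is bounded below in probability, uniformly in $|s|\le R$.

We show that all sets with $\sigma_s\ge-R'$ for some $|s|\le R$ have $(\xi,\eta)=O_P(1)$, for any fixed $R'$. Sets with $k\le\log n$ are excluded, because for them $2tN(B)\le Ct\log n\to0$. For the other sets $Y\le C\sqrt{\log n}$. Thus $yY-y^2/2\ge L/2$ forces
$$c/\sqrt{\log n}\le y\le C\sqrt{\log n},$$
and so $|u-u_0|=O(\log\log n)$. Lemma 5.3(a) now gives $-R'\le\eta\le2m$. It follows that $|Y-y|\le C\sqrt m$ and $|\xi|\le C\sqrt m$. By (5.13), $\eta\ge\xi^2/4-C$. Summing (5.11) over unit intervals of $\xi$ proves the claim.

So only boundedly many clumps, in probability, compete for $|s|\le R$, and their best scores converge uniformly to the parabolas in (5.13). In the limit process, a.s. no three parabolas meet in a point and no two meet at $s=\pm R$. Each parabola therefore either is the strict maximum somewhere on $[-R,R]$ or stays strictly below the upper envelope there. Both properties are stable under small perturbations.

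The volume of a maximizer is monotone in $s$, and in the limit process the maximizer at $s$ has $\xi\sim N(s,1)$. So for large $R$, outside an event of small probability, levels with $|s|>R$ give no slice with $\xi\in[-1,2]$.

Consequently $\mathcal A_i$ converges to the process of marks $K$ of those points of (5.12) which have $\xi\in[0,1)$ and whose parabola appears on the upper envelope. This selection does not depend on the marks.

*Step 5: the constant.* Each such point $(\xi,\eta)$ is succeeded on the envelope by exactly one point $(\xi',\eta')$ with $\xi'>\xi$. Let $s$ be the place and $h$ the height at which their parabolas cross. The map $(s,h)\mapsto(\eta,\eta')$ has Jacobian of modulus $\xi'-\xi$. The probability that no parabola exceeds $h$ at $s$ is $\exp(-\sqrt{2\pi}e^{-h})$. The Mecke formula, with $x=\xi-s$ and $x'=\xi'-s$, gives
$$EA_\infty=\int e^{-2h}e^{-\sqrt{2\pi}e^{-h}}dh\iint(x'-x)^+e^{-(x^2+x'^2)/2}dx\,dx'=\frac1{2\pi}\cdot\frac{2\pi}{\sqrt\pi}=\frac1{\sqrt\pi}.\qquad□$$

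**Proof of Lemma 5.5:** Suppose two balls from different clumps intersect. They give far points $B,B'$ of a 1-separated net of relevant sets such that $3*B$ meets $3*B'$, say with $u\ge u'$. For given unit intervals of $u$ and $u'$ there are at most $e^{L(u)+u-u'+O(m)}$ such pairs. Since $L(u')\ge L(u)+u-u'$, (5.6) bounds the total probability by $e^{-\ell+O(m)}$.

Now fix a window and use the notation of the preceding proof. For $0\le x\le m/2$ let $\Omega_x$ be the event that $\mathcal M$ charges both $[-4,-3]\times(-x,\infty)$ and $[3,4]\times(-x,\infty)$. We claim that
$$P(\Omega_x^c)\le2\exp(-ce^{x/2}).\tag{5.14}$$
Partition $\mathbf R^d$ into cubes $Q$ whose side is the radius of a ball with $u=u_0$. Let $\mathcal M_Q$ be the part of $\mathcal M([3,4]\times(-x,\infty))$ which comes from balls centred in $Q$. Always $\mathcal M_Q\le(\log n)^C$, and $\mathcal M_Q\le2$ unless two balls near $Q$ violate Lemma 5.3(b). By the union bound in the proof of that lemma, the probabilities of these violations sum to at most $\exp(-c\ell^{1/4})$. So (5.11) gives $\sum_QP(\mathcal M_Q>0)\ge ce^{x/2}$.

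Split the cubes into boundedly many families such that, within a family, the $\mathcal M_Q$ depend on the observations in disjoint regions. One family carries a fixed fraction of this sum. Given the numbers of observations in its regions, the events $\{\mathcal M_Q=0\}$ are independent, and their probabilities are nonincreasing in these numbers. Multinomial counts are negatively associated [7], so the probability that all these events occur is at most the product of their probabilities. The interval $[-4,-3]$ is treated in the same way, and (5.14) follows.

Associate with each ball the planar point $(k,N-k)=(k,Y\sqrt k)$. The point of a slice lies on or above every chord joining a smaller and a larger ball. Over an interval of relative length $O(L^{-1/2})$, the chord of $\sqrt k$ is at least $(1-C/L)\sqrt k$. Hence on $\Omega_x$ every slice with $\xi\in[-1,2]$ has $\eta>-x-C$.

Let $G'$ be the part of $G$ on which members of different clumps are disjoint and $\Omega_{\lfloor m/2\rfloor}$ holds for all windows. Then $P(G')\to1$, and on $G'$ all slices with $u\in I_3$ are high.

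By Lemma 5.2 and the estimates leading to (5.11), the number of clumps in the window with $\eta>-x-C$ has second moment at most $Ce^{3x}$. Decompose according to the smallest integer $x\ge0$ for which $\Omega_x$ holds. Hölder's inequality and (5.14) give
$$E[A_i^{3/2};G']\le C\sum_{x\ge0}e^{9x/4}\exp(-ce^{x/2})<\infty.\qquad□$$

**Proof of Lemma 5.6:** We work on the event (5.1). Slices with $k\le C\log n$ contain different numbers of observations, each $O(\log n)$, so there are $O(\log n)$ of them. A slice contains at least as many observations as the centred ball of the same volume. Hence slices of volume at least a small constant $v_0$ have $F_n\ge c$, and boundedly many of them are disjoint.

Split the remaining slices into $O(\log n)$ classes with volumes in $[v,2v]$, and put $T=\sqrt{\log n/(nv)}$. We may assume that $v$ and $T$ are small. If (P) holds and $v^{\alpha/d}>T$, the same comparison gives $\bar g(B)\le Cv^{\alpha/d}$. By (5.3), $\operatorname{rad}B\le Cv^{1/d}$, so the class contains boundedly many disjoint slices.

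Only $O(\ell)$ other classes contain sets with $u\notin I_3$. It suffices to bound the number of disjoint slices in each of them by a variable of mean $O(\log n)$. Compare a slice of such a class with $\emptyset$ and with the centred ball of volume $4v$. This shows that its levels lie in $\Lambda=[1-CT,1+CT]$ and that $F(B)\ge v/2$.

The rest of the argument is a discrete analogue of the degrees of freedom bound of Meyer and Woodroofe [10]. Maximize the score $N(B)-\lambda n|B|$ over the balls with volume in $[v,2v]$ only. Let $\Gamma(\lambda)$ be a measurably chosen maximizer. Let $\mathcal U(\lambda)\supset\Gamma(\lambda)$ be the union of those balls whose score is less than 1 below the maximum. Thus an additional observation raises the maximum exactly when it falls into $\mathcal U(\lambda)$.

Add an observation $X_{n+1}$, keeping $\lambda n$ fixed. A new maximizer $\Gamma'$ can be taken equal to $\Gamma$ unless $X_{n+1}\in\mathcal U\setminus\Gamma$. Every observation whose deletion lowers the new maximum lies in $\Gamma'$. By exchangeability and (5.1),
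$$EF(\mathcal U)\le EF_{n+1}(\Gamma')\le EF(\Gamma')+CvT\le EF(\Gamma)+2v\,EF(\mathcal U\setminus\Gamma)+CvT.$$
Hence $EF(\mathcal U(\lambda)\setminus\Gamma(\lambda))\le CvT$.

Let $V$ be the union of all maximizers at levels in $\Lambda$. It contains the slices of the class. For $x\in V$ let $\lambda^*$ be the largest level in $\Lambda$ at which $x$ belongs to a maximizer. The deficit of that maximizer grows with $\lambda$ at rate at most $nv$. So $x\in\mathcal U(\lambda)$ for $\lambda^*\le\lambda<\lambda^*+1/(nv)$, while $x\notin\Gamma(\lambda)$ for $\lambda\in\Lambda$ with $\lambda>\lambda^*$. Therefore
$$1_V\le1_{\mathcal U(\max\Lambda)}+nv\int_\Lambda1_{\mathcal U(\lambda)\setminus\Gamma(\lambda)}\,d\lambda .$$
It follows that $EF(V)\le Cv+Cnv^2T^2\le Cv\log n$. The number of disjoint slices in the class is at most $2F(V)/v$, which has mean $O(\log n)$. □
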